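# The Finite-Sample Minimax Regret of Restless Bandits under an Exogenous Global Markov Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the restless bandit model of Gafni, Yemini and Cohen, in which an exogenous Markov chain with $S$ states selects the local Markov chain that generates the reward of each of $N$ arms. Regret is measured against a genie that plays, in every global state, the arm of highest expected value. The known finite-sample bound multiplies $\log T$ by the relaxation time of the arms, by inverse squared gaps and by powers of the state-space sizes, and it requires prior bounds on these quantities. We develop the Learning with Record Rebates (LRR) algorithm, which needs no such knowledge. If the gaps are at least $\Delta$ and the local chains mix in $\tau$ steps, its regret at every horizon $T$ is at most an absolute constant times

$$\min\Big\{\sqrt{SNT},\ \frac{SN}{\Delta}\log\Big(e+\frac{\Delta^2T}{SN}\Big)+S\sqrt{\frac{N\tau}{\Delta}}\Big\}.$$

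We prove a matching lower bound for all policies, provided $\Delta$ and $SN/T$ are below absolute constants. The memory of the arms therefore has an additive price, of order $S\sqrt{N\tau/\Delta}$. We also show that this rate cannot be obtained by counting plays of suboptimal arms.

## I. Introduction

In a restless multi-armed bandit (RMAB), every arm carries a Markov chain that moves whether or not the arm is played, and the player sees only the arm it selects. Gafni, Yemini and Cohen [1] added a second layer: an exogenous global chain decides which of several local chains produces each arm's reward. Their LEMP algorithm has a finite-sample regret bound that is logarithmic in the horizon. The coefficient of the logarithm grows with the memory of the arms, and LEMP must be tuned with bounds on unknown parameters. They left the question of a lower bound open.

This paper determines, up to an absolute constant, the best possible finite-sample guarantee in their model.

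### A. Applications

The leading example in [1] is dynamic spectrum access. There the global state records the activity of a licensed user, and the local chains describe fading channels. Slow fading makes the local mixing time long, and channels of similar quality make the gaps small. A transmitter seldom knows either quantity in advance. Our improvement is largest in this regime.

### B. Performance Measure

We keep the criterion of [1], the expected reward lost relative to a genie that knows the global transition probabilities and the stationary means of the arms. We distinguish it from the *pseudo-regret*, which charges each play of a suboptimal arm its stationary gap.

The two coincide for independent rewards. With restless arms they can be far apart, because the player's choices are correlated with the current local states. The proof in [1] bounds the regret by the number of suboptimal plays. We work with the rewards directly, and Proposition 1 shows that this is necessary for the optimal rate.

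### C. Main Results

Define

$$\mathcal R=\min\Big\{\sqrt{SNT},\ \frac{SN}{\Delta}\log\Big(e+\frac{\Delta^2T}{SN}\Big)+S\sqrt{\frac{N\tau}{\Delta}}\Big\}.\tag{1}$$

1) *Algorithm Development:* LRR is a randomized policy that uses no knowledge of the horizon, the gaps, the mixing times or the sizes of the local state spaces. When an arm falls further behind than it ever has before, LRR forgives part of the new lag (Section III).

2) *Performance Analysis:* The regret of LRR is $O(\mathcal R)$. In the instance-dependent form of the bound, the coefficient of $\log T$ is an absolute constant times the sum of the inverse gaps. The mixing time appears only in an additive term, under a square root (Theorem 1).

3) *Lower Bounds:* For $\Delta\le2^{-8}$ and $T\ge2^{11}SN$, every policy has regret $\Omega(\mathcal R)$ on some instance, even if it knows $T$, $\Delta$ and $\tau$ (Theorem 2). This answers the question of [1] in the minimax sense.

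To our knowledge, the term $\sqrt{N\tau/\Delta}$ is new as an upper and as a lower bound even when $S=1$, which is the classical weak-regret RMAB.

### D. Related Work

For $S=1$, logarithmic regret was obtained with regenerative cycles [2] and with deterministic or adaptive exploration phases [3], [4]. As in [1], the coefficient of the logarithm contains an inverse spectral gap.

Mixing rewards are treated in [5]–[7]. The closest of these is [6], which bounds the pseudo-regret when the mixing rate is known. It pays a multiplicative factor for fast mixing and an additive, horizon-dependent term for slow polynomial mixing. In [8], actions may affect the transitions, and rarely switching algorithms are shown to need prior knowledge for logarithmic regret. Other benchmarks have also been studied, namely the optimal policy [9] and the belief-based myopic policy [10]. The logarithmic term in [10] again involves the mixing rate and an inverse squared gap, and the algorithm uses bounds on both.

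Several of our ingredients have precedents.

- The sampling rule and its potential function are those of Tsallis-INF [11], [12]. The logarithmic bound in [12] needs the regret to dominate the pseudo-regret up to a corruption term, which is not guaranteed for restless arms. Regimes with only a cumulative gap were introduced in [13].
- Negative regret is used as a resource in [14], [15]. Bonuses that create it in a Tsallis-entropy learner appear in [16], [17], and our rebate is a variant of these.
- The estimated gap process of Tsallis-INF is studied for independent rewards in [18], by a Lyapunov function, and in [19].

The new step is to show that the negative regret pays for the fluctuations of Markovian rewards, leaving only $\sqrt{N\tau/\Delta}$ per global state.

## II. System Model and Problem Formulation

**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $N,\ S$ | numbers of arms and of global states |
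| $s_t,\ X^i_t$ | global state, and reward of arm $i$, in slot $t$ |
| $V_s^i,\ \Delta_s^i$ | expected value and gap of arm $i$ in state $s$ |
| $\tau$ | mixing time of the local chains, (4) |
| $H_s,\ \Lambda_s$ | hardness parameters, (5) |
| $z_{n,j},\ q_{n,j}$ | score and sampling probability of arm $j$, (6) |
| $Y_{n,j},\ b_{n,j}$ | record lag and rebate of arm $j$, (7) |
| $C,\ c$ | positive absolute constants, which may change between lines |

There are $N\ge2$ arms. The global process $(s_t)_{t\ge0}$ is an irreducible aperiodic Markov chain on a set $\mathcal S$ of size $S$, with transition probabilities $p_{ss'}$. For each arm $i$ and each $s\in\mathcal S$ there is an irreducible aperiodic local chain $(x_s^i(t))_{t\ge0}$. It has a finite state space $\mathcal X_s^i\subset[0,1]$, transition matrix $P_s^i$ and stationary mean $\mu_s^i$. The restriction to $[0,1]$ only fixes the unit of reward.

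The chains are independent and start from arbitrary states. As in the formal model of [1, Sec. II], their transitions are unknown and do not depend on the actions.

In slot $t\ge1$ the player knows $s_{t-1}$ and selects an arm $\phi(t)$. The chains then move. The player observes $s_t$ and receives $X_t^{\phi(t)}$, where $X_t^i=x^i_{s_t}(t)$. In [1], $s_t$ is recovered from the reward because the sets $\mathcal X_s^i$, $s\in\mathcal S$, are disjoint.

The expected value of arm $i$ in state $s$ is

$$V_s^i=\sum_{s'}p_{ss'}\mu_{s'}^i.\tag{2}$$

As the positive-gap assumption of [1] requires, each $s$ has a unique maximizer $i_s^*$. We write $\Delta_s^i=V_s^{i_s^*}-V_s^i$. In [1] this symbol denotes the square of the gap. The regret is

$$R(T)=\mathbb E\sum_{t=1}^T\Big(X_t^{i^*_{s_{t-1}}}-X_t^{\phi(t)}\Big).\tag{3}$$

The mixing time $\tau$ is any positive integer such that

$$\big\|(P_s^i)^\tau(x,\cdot)-(P_s^i)^\tau(y,\cdot)\big\|_{\rm TV}\le\tfrac12\quad\text{for all } i,s,x,y.\tag{4}$$

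Let $\Delta_s^{(1)}\le\dots\le\Delta_s^{(N-1)}$ be the positive gaps in state $s$, and put

$$H_s=\sum_{j=1}^{N-1}\frac1{\Delta_s^{(j)}},\qquad \Lambda_s=\sum_{j=1}^{N-1}\frac1{\sqrt{j\,\Delta_s^{(j)}}}.\tag{5}$$

*Remark 1.* We let every local chain move in every slot. The model of [1] can also be read as moving $x_s^i$ only in slots with $s_t=s$. Under that reading, Theorem 1 holds with $d\tau$ in place of $\tau$, where $d=\max_s|\{s':p_{ss'}>0\}|$. The lower bounds hold unchanged, on instances with $d\le2$. The one line of proof that changes is indicated after (B.1).

## III. The Learning with Record Rebates (LRR) Algorithm

LRR keeps one learner for each global state. Slot $t$ is handled by the learner of $s_{t-1}$. Each learner counts its own rounds $n=1,2,\dots$ and has its own independent randomness. Let $\beta_n=4\sqrt{n+N}$ for $n\ge0$.

**Algorithm 1: LRR, the learner of one global state**

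Initialize $z_{1,j}=\beta_1\sqrt N$ and $Y_{0,j}=0$ for all arms $j$. In round $n$:

1. Draw an arm $I_n$ from the distribution
$$q_{n,j}=(\beta_n/z_{n,j})^2.\tag{6}$$
2. Play it, and let $\ell_{n,I_n}$ be one minus the reward. Set $\hat\ell_{n,j}=\ell_{n,I_n}\mathbf 1\{I_n=j\}/q_{n,j}$.
3. Update the records and compute the rebates:
$$Y_{n,j}=\max\{Y_{n-1,j},\ z_{n,j}-2\beta_n\},\qquad b_{n,j}=\tfrac14(Y_{n,j}-Y_{n-1,j}).\tag{7}$$
4. Update the scores:
$$z_{n+1,j}=z_{n,j}+\hat\ell_{n,j}-b_{n,j}-\nu_n,\tag{8}$$
where $\nu_n\in\mathbb R$ makes all new scores positive and $\sum_j(\beta_{n+1}/z_{n+1,j})^2=1$.

On the range where the new scores are positive, the last sum increases continuously from $0$ to $\infty$ with $\nu_n$. Hence $\nu_n$ exists and is unique.

### A. Design principles of LRR

Identifying the best arm can take order $\tau/\Delta^2$ rounds. Paying the worst-case rate $\sqrt{Nn}$ for that long would cost $\sqrt{N\tau}/\Delta$, which exceeds our target by a factor $\Delta^{-1/2}$.

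Memory delays identification this much only when cumulative reward differences have large swings. Since the chains forget their initial states, such swings are about as likely at the start as at any later time. So, in expectation, the best arm falls far behind some other arm at some point. A player who follows the leader then earns more than the genie. The rebate makes the player return to the best arm before that arm has fully caught up, and so a fixed fraction of the surplus is kept.

### B. Description of the scores and rebates

Put $Z_{n,j}=Y_{n,j}+2\beta_n$, which increases with $n$. Directly from (6) and (7),

$$\beta_n\le z_{n,j}\le Z_{n,j},\qquad 0\le b_{n,j}\le\tfrac14(z_{n,j}-2\beta_n)^+,\qquad b_{n,j}>0\ \Rightarrow\ z_{n,j}=Z_{n,j}\text{ and }q_{n,j}\le\tfrac14.\tag{9}$$

By the Cauchy–Schwarz inequality, every set $\mathcal B$ of arms satisfies

$$\sum_{j\in\mathcal B}\frac1{z_{n,j}}=\frac1{\beta_n}\sum_{j\in\mathcal B}\sqrt{q_{n,j}}\le\frac14\sqrt{\frac{|\mathcal B|}n}.\tag{10}$$

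## IV. Regret Analysis

**Theorem 1.** *There is an absolute constant $C$ such that, on every instance of Section II and for every $T\ge1$, LRR satisfies*

$$R(T)\le C\sum_{s\in\mathcal S}\Big(H_s\log(eT)+\Lambda_s\sqrt\tau\Big).\tag{11}$$

*If all positive gaps are at least $\Delta$, then also*

$$R(T)\le C\,\mathcal R.\tag{12}$$

The parameter $\Lambda_s$ is close to $\sqrt{H_s}$. Appendix E shows that

$$H_s\le\Lambda_s^2\le\min\big\{H_s\log(eN),\ 4N/\Delta_s^{(1)}\big\}.\tag{13}$$

We compare (11) with [1, Theorem 1]. Normalize the largest reward to one. Let $\bar\lambda$ be the smallest local spectral gap and $|\mathcal X|$ the largest size of a local state space. Substituting the exploration coefficient required in [1] shows that the bound there is at least

$$\frac{S|\mathcal X|^2}{\bar\lambda}\sum_s\sum_{i\ne i_s^*}\frac{\log T}{(\Delta_s^i)^2}.$$

Bound (11) removes the factor $S|\mathcal X|^2/\bar\lambda$ and one power of each gap. It also removes the terms of [1] that involve mean hitting times and $1/\pi_{\min}$, where $\pi_{\min}$ is the smallest local stationary probability. No mixing parameter of the global chain appears.

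If $\bar\lambda$ is taken for the multiplicative symmetrizations, as in the concentration inequality used in [1], then (4) holds with $\tau=\lceil\bar\lambda^{-1}\log(4/\pi_{\min})\rceil$ by [20]. In those terms, the multiplicative factor $1/\bar\lambda$ is replaced by an additive term proportional to $\sqrt{\log(4/\pi_{\min})/\bar\lambda}$.

The proof treats one global state at a time, with the following notation.

**Definition 1.** Fix $s\in\mathcal S$. Write $*=i_s^*$, $\Delta_i=\Delta_s^i$, $H=H_s$ and $\Lambda=\Lambda_s$.

- Let $t_1<t_2<\cdots$ be the slots $t$ with $s_{t-1}=s$, and let $K=|\{n:t_n\le T\}|$.
- For $n\le K$ let $\ell_{n,j}=1-X_{t_n}^j$. For $n>K$ let $\ell_{n,j}=\Delta_j$, and continue the learner on these fictitious losses. This does not affect the first $T$ slots.
- The *environment* is the collection of all chain trajectories. Let $\mathcal G_n$ be its history up to the stopping time $t_n-1$. The vector $\ell_n$ is $\mathcal G_{n+1}$-measurable.

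In Lemmas 1–4 and their proofs, all expectations are conditional on $\mathcal G_1$. Set

$$R_s=\mathbb E\sum_{n\le K}(\ell_{n,I_n}-\ell_{n,*}),\qquad U=\mathbb E\sum_{n\le K}\sum_{i\ne*}\frac1{z_{n,i}},$$

and let $Y=Y_{K,*}$, $\bar Y=\mathbb EY$ and $\bar K=\mathbb EK$. For fixed $n$ the learner's variables take finitely many values, so these quantities are finite.

*Proof of Theorem 1.* The argument has four steps. The first shows that the record lag of the best arm is subtracted from the regret.

**Lemma 1.** $R_s\le18N+40\,U-\bar Y/8$.

The second shows that the same quantity controls the setbacks of the best arm from *any* round onward. For a fixed arm $i\ne*$ put

$$g_n=\ell_{n,i}-\ell_{n,*},\qquad D_n^{\pm}=\max_{m\ge n}\ \sum_{k=n}^{m-1}\Big(\pm\frac{\Delta_i}8-g_k\Big).$$

The summands are at most $2$ and are negative for $k>K$. Thus $0\le D_n^\pm\le2T$.

**Lemma 2.** *For each $i\ne*$ there is a number $A$ with $1\le A\le C(\bar Y+\tau+\beta_1+1/\Delta_i)$ such that $\mathbb E[e^{D_n^+/A}\mid\mathcal G_n]\le2$ for all $n$.*

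The third step turns this into linear growth of the score of arm $i$.

**Lemma 3.** *For $i\ne*$ and $n\ge1$, let*

$$\zeta_{n,i}=\frac{\Delta_i\,n}{z_{n,i}+1/\Delta_i+Y_{n,*}+\bar Y+\tau}.$$

*Then $\mathbb E\,\zeta_{n,i}^4\le C$.*

The fourth sums over arms and rounds.

**Lemma 4.** *For every integer $m\ge1$,*

$$U\le C\Big(\sqrt{Nm}+H\log(e+\bar K/m)+\Lambda\sqrt{\bar Y+\tau}\Big).$$

The lemmas are proved in Appendices A–D. The cost in Lemma 4 grows like $\sqrt{\bar Y}$, while the gain in Lemma 1 is linear in $\bar Y$. Appendix E uses this to eliminate $\bar Y$ and obtain (11) and (12). ∎

## V. Lower Bounds

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $S\ge1$, $N\ge2$, $\tau\ge1$ and $T\ge2^{11}SN$ be integers, and let $0<\Delta\le2^{-8}$. For every policy there is an instance with $S$ global states and $N$ arms, satisfying (4) and with all positive gaps at least $\Delta$, on which*

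$$R(T)\ge c\,\mathcal R.$$

*The policy may know $T$, $\Delta$, $\tau$, the global transition matrix and the local state spaces. Each local chain has three states, and these are disjoint across global states.*

The proof is in Appendix F. The term containing $\tau$ comes from an arm that owes most of its gap to rare bursts of mean length $\tau$. The first burst arrives after order $\tau/\Delta$ slots. Until then the player faces an independent-reward problem with much smaller gaps.

The next statement separates regret from pseudo-regret. It is proved in Appendix G.

**Proposition 1.** *Let $S=1$, $N=2$, $0<\Delta\le1/4$ and $T=\lceil\tau/(16\Delta^2)\rceil$. For every policy there is an instance with gap $\Delta$, satisfying (4), on which*

$$\Delta\cdot\mathbb E\,|\{t\le T:\phi(t)\text{ is suboptimal}\}|\ge\frac{\tau}{500\,\Delta}.$$

For example, take $\Delta=1/\tau$ with $\tau\ge4$. At this horizon, every policy has worst-case pseudo-regret of order at least $\tau^2$. By (12), the regret of LRR is $O(\tau\log\tau)$. Hence no algorithm can be shown to satisfy (12) by counting its suboptimal plays.

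## VI. Conclusion

In the range covered by Theorem 2, the minimax regret in the model of [1] is of order (1), jointly in $S$, $N$, $T$, $\Delta$ and $\tau$. A single algorithm attains it without knowing $T$, $\Delta$ or $\tau$. The memory of the arms does not multiply the logarithm, and its additive cost grows as the square root of the mixing time.

The absolute constants in our proofs are large, and we have not optimized them. The optimality we prove is over classes of instances. On a particular instance, sharing observations between global states may reduce the coefficient of $\log T$. Tied best arms and unobserved global states are not treated here.

## Appendix A: Proof of Lemma 1

For a positive vector $z$, define

$$\Psi_\beta(z)=z_*-2\beta+\sum_j\frac{\beta^2}{z_j}\ \ge0.$$

The function $y\mapsto\Psi_\beta(z+y\mathbf 1)$ is convex. It is minimal where $\sum_j\beta^2/(z_j+y)^2=1$. Write $\Psi_n$ for $\Psi_{\beta_n}(z_n)$. Then $\Psi_1\le2\beta_1\sqrt N\le10N$.

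**Step 1: One round.** Drop the index $n$. Put $\gamma=\beta_{n+1}-\beta_n$ and $d_j=\hat\ell_j-b_j-\ell_I$. By (9) and $\beta\ge4$, we have $z_j+d_j\ge\frac34z_j$. The vector $z+d$ differs from $z_{n+1}$ by a multiple of $\mathbf 1$, so $\Psi_{n+1}\le\Psi_{\beta+\gamma}(z+d)$.

We use the identity

$$\frac{(\beta+\gamma)^2}{z_j+d_j}=\frac{\beta^2}{z_j}+2\gamma\sqrt{q_j}-q_jd_j+\frac{(\gamma-\sqrt{q_j}\,d_j)^2}{z_j+d_j}.$$

Its last term is at most $\frac4{z_j}\big[\gamma^2+q_j(\hat\ell_j-\ell_I)^2+q_jb_j^2\big]$, and $4b_j^2/z_j\le b_j$. Since $\sum_jq_j\hat\ell_j=\ell_I$, we get

$$\ell_I-\hat\ell_*\le\Psi_n-\Psi_{n+1}-b_*+2\sum_jq_jb_j+2\gamma\Big(\sum_j\sqrt{q_j}-1\Big)+\sum_j\frac4{z_j}\big[\gamma^2+q_j(\hat\ell_j-\ell_I)^2\big].\tag{A.1}$$

Let $\omega=\sum_{i\ne*}1/z_i$, so that $\sum_{i\ne*}\sqrt{q_i}=\beta\omega$. The terms of (A.1) are bounded as follows.

- By (9), $-b_*+2q_*b_*\le-b_*/2$.
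- Since $2\gamma\beta\le\beta_{n+1}^2-\beta_n^2=16$, we have $2\gamma(\sum_j\sqrt{q_j}-1)\le16\omega$.
- Since $\gamma^2\le4/(n+N)$, we have $\sum_j4\gamma^2/z_j\le8\omega+4(n+N)^{-3/2}$. The last term sums over $n$ to at most $6$.
- Given the environment and the earlier draws, the mean of $(\hat\ell_j-\ell_I)^2$ is at most $q_j(1/q_j-1)^2+1-q_j=(1-q_j)/q_j$. So the remaining term has conditional mean at most $4\omega+4(1-q_*)/\beta\le8\omega$.

**Step 2: Rebates of the other arms.** Fix $i\ne*$. By (9), $4q_{1,i}b_{1,i}\le\beta_1^2/Z_{1,i}\le\beta_1/\sqrt N\le5$. For $n\ge2$,

$$4q_{n,i}b_{n,i}\le\frac{\beta_n^2(Z_{n,i}-Z_{n-1,i})}{Z_{n,i}^2}\le\frac{\beta_{n-1}^2}{Z_{n-1,i}}-\frac{\beta_n^2}{Z_{n,i}}+\frac{16}{Z_{n-1,i}}.$$

Hence $2\sum_{n\le K}q_{n,i}b_{n,i}\le5+8\sum_{n\le K}1/z_{n,i}$.

**Step 3: Summation.** Given the environment, $K$ is fixed and $\hat\ell_{n,*}$ has mean $\ell_{n,*}$. Also $\sum_{n\le K}b_{n,*}=Y/4$. Summing (A.1) over $n\le K$ and taking expectations gives

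$$R_s\le10N+6+5(N-1)+40\,U-\bar Y/8.\qquad∎$$

## Appendix B: Proof of Lemma 2

**Step 1: Two consequences of mixing.** Take two copies of the system that start in global state $s$ and share the global path. Their initial local states may differ, and may be fixed or drawn from the stationary laws.

Couple each pair of corresponding local chains independently of the other pairs and of the global path. In each block of $\tau$ steps, couple the endpoints maximally and fill in the intermediate steps from their conditional laws. Keep the pair together once the endpoints agree. By (4), the pair differs after $k$ steps with probability at most $2^{-\lfloor k/\tau\rfloor}$.

Given the global path, each slot reads one specified chain of arm $j$. The rewards of the two copies therefore satisfy

$$\mathbb E\sum_{t\ge1}\mathbf 1\{s_{t-1}=s\}\,|X_t^j-\tilde X_t^j|\le2\tau.\tag{B.1}$$

Under the reading in Remark 1, at most $d$ chains contribute to this sum, and each is read at most once per step it makes. The bound is then $2d\tau$. The proof of Theorem 1 uses mixing only through (B.1).

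Apply the strong Markov property at time $t_n-1$, and start the local chains of the second copy from their stationary laws. In that copy, $\mathbf 1\{s_{t-1}=s\}(\tilde X_t^*-\tilde X_t^i-\Delta_i)$ has mean zero by (2). So (B.1) gives

$$\Big|\,\mathbb E\Big[\sum_{k\ge n}(g_k-\Delta_i)\ \Big|\ \mathcal G_n\Big]\Big|\le4\tau.\tag{B.2}$$

Next, $\mathbb E[D_n^-\mid\mathcal G_n]$ is a function of the local states at time $t_n-1$ and of the number of slots that remain. This function does not depend on $n$, and it is nondecreasing in the number of remaining slots. Replacing $(g_k)$ by $(\tilde g_k)$ changes a maximum of partial sums by at most $\sum_k|g_k-\tilde g_k|$. So by (B.1), changing the local states changes the function by at most $4\tau$. Since $t_n\ge t_1$,

$$\mathbb E[D_n^-\mid\mathcal G_n]\le\mathbb ED_1^-+4\tau.\tag{B.3}$$

**Step 2: Exponential tails.** This step is the classical John–Nirenberg argument [21]. Let $\Gamma\le2T$ be the least constant with $\mathbb E[D_n^+\mid\mathcal G_n]\le\Gamma$ almost surely for all $n$. Put $B=\Gamma+2$.

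For $y\ge0$, let $\kappa$ be the first $m$ at which the partial sum defining $D_n^+$ exceeds $y$. It is a stopping time for $(\mathcal G_m)$, and it is finite exactly when $D_n^+>y$. On that event, $D_n^+\le y+2+D_\kappa^+$. Thus $\varphi(y)=\mathbb E[(D_n^+-y)^+\mid\mathcal G_n]$ satisfies

$$\varphi(y)\le B\,\mathbb P(D_n^+>y\mid\mathcal G_n)=-B\varphi'(y)$$

for almost every $y$. It follows that

$$\mathbb E[(D_n^+-y)^+\mid\mathcal G_n]\le\Gamma e^{-y/B}.\tag{B.4}$$

Set $A=2B$. For $D\ge0$,

$$e^{D/A}=1+\frac DA+\frac1{A^2}\int_0^\infty e^{y/A}(D-y)^+\,dy.$$

By (B.4), $\mathbb E[e^{D_n^+/A}\mid\mathcal G_n]\le1+\frac12+\frac12=2$. It remains to bound $A$.

**Step 3: Comparing $D^+$ with $D^-$.** Let $\sigma$ be the first $m$ with $\sum_{k=n}^{m-1}g_k\ge B$. This stopping time is bounded, because $g_k=\Delta_i$ for $k>T$. The sum at $\sigma$ is at most $B+1$. Applying (B.2) at $n$ and at $\sigma$ gives

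$$\Delta_i\,\mathbb E[\sigma-n\mid\mathcal G_n]\le B+1+8\tau.$$

Treating $m\le\sigma$ and $m>\sigma$ separately in the definition of $D_n^+$, we find

$$D_n^+\le\frac{\Delta_i}4(\sigma-n)+D_n^-+(D_\sigma^+-B)^+.$$

Take conditional expectations, and use (B.3) at $n$ and (B.4) at $\sigma$. This yields

$$\Gamma\le\tfrac14(\Gamma+3+8\tau)+\mathbb ED_1^-+4\tau+\Gamma/e.$$

Since $\frac34-\frac1e>\frac13$, we obtain

$$A\le6\,\mathbb ED_1^-+45\tau.\tag{B.5}$$

**Step 4: Comparing $D_1^-$ with the record.** Let $\hat g_k=\hat\ell_{k,i}-\hat\ell_{k,*}$. For $0\le m<K$, (8) and (9) give

$$-\sum_{k\le m}\hat g_k=z_{m+1,*}-z_{m+1,i}+\tfrac14Y_{m,*}-\tfrac14Y_{m,i}\le\tfrac54Y+\beta_{m+1}.$$

Moreover, $\beta_{m+1}\le\beta_1+4\sqrt m\le\beta_1+\Delta_im/8+32/\Delta_i$.

Condition on the environment and average over the learner's draws, which replaces $\hat g_k$ by $g_k$. Then maximize over $m$. Including $m=K$ adds at most $1\le1/\Delta_i$. Averaging over the environment gives

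$$\mathbb ED_1^-\le\tfrac54\bar Y+\beta_1+33/\Delta_i.$$

Together with (B.5), this proves the lemma. ∎

## Appendix C: Proof of Lemma 3

**Step 1: No score falls by more than half in one round.** By convexity of $z\mapsto z^{-2}$,

$$1\ge\sum_j\frac{\beta_n^2}{z_{n+1,j}^2}\ge1-\frac2{\beta_n}\sum_jq_{n,j}^{3/2}(z_{n+1,j}-z_{n,j}).$$

With (8), this gives $\nu_n\sum_jq_{n,j}^{3/2}\le\sum_jq_{n,j}^{3/2}\hat\ell_{n,j}\le1$. Since $\sum_jq_{n,j}^{3/2}\ge N^{-1/2}$, we have $\nu_n\le\sqrt N\le\beta_n/4$. By (9),

$$z_{n+1,j}\ge z_{n,j}/2.\tag{C.1}$$

**Step 2: A corrected gap process.** Take $A$ from Lemma 2. Define

$$Q_n=A\log\mathbb E[e^{D_n^+/A}\mid\mathcal G_n]\in[0,A],\qquad \tilde g_n=g_n+Q_n-Q_{n+1}\ge-2A.$$

Both depend on the environment only. From $D_n^+\ge\Delta_i/8-g_n+D_{n+1}^+$ we get

$$\mathbb E[e^{-\tilde g_n/A}\mid\mathcal G_n]\le e^{-\Delta_i/(8A)}.\tag{C.2}$$

Let $\mathcal F_n$ be generated by $\mathcal G_n$ and the learner's random seeds before round $n$. The seeds are independent of the environment, so (C.2) also holds given $\mathcal F_n$.

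Define the $\mathcal F_n$-measurable variables

$$w_n=z_{n,i}-z_{n,*}+2Z_{n,*}+8A-Q_n,\qquad \bar w_n=Z_{n,i}+2Z_{n,*}+8A.$$

The second is also defined for $n=0$, and it increases with $n$. By (9),

$$z_{n,i}+Z_{n,*}+7A\le w_n\le z_{n,i}+2Z_{n,*}+8A\le\bar w_n.\tag{C.3}$$

Put $\xi_n=\hat g_n-g_n$. Then (C.1), (C.3) and (8) give

$$w_{n+1}\ge w_n/2,\qquad w_{n+1}\ge w_n+\tilde g_n+\xi_n-b_{n,i}.\tag{C.4}$$

**Step 3: One round.** Let $f(v)=v^{-4}$ for $v\ge w_n/2$, extended to the left by its tangent line. This function is decreasing, with $|f'|\le128w_n^{-5}$ and $0\le f''\le1280w_n^{-6}$. Note that $w_n+\tilde g_n\ge\max\{w_n/2,\,5A\}$. By (C.4) and Taylor's formula,

$$w_{n+1}^{-4}\le(w_n+\tilde g_n)^{-4}+f'(w_n+\tilde g_n)\,\xi_n+640\,w_n^{-6}\xi_n^2+128\,w_n^{-5}b_{n,i}.\tag{C.5}$$

*Sampling noise.* Given the whole environment and the earlier seeds, $\xi_n$ has mean zero. Its second moment is at most

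$$\frac1{q_{n,i}}+\frac1{q_{n,*}}\le\frac{(z_{n,i}+z_{n,*})^2}{\beta_n^2}\le\frac{w_n^2}{16n}.$$

So the two middle terms of (C.5) contribute at most $40w_n^{-4}/n$ in conditional mean.

*Drift.* The map $y\mapsto(A\log(1/y))^{-4}$ has derivative $4Av^{-5}e^{v/A}$ at $y=e^{-v/A}$. This derivative increases with $v$ for $v\ge5A$. The map is therefore increasing and concave on $(0,e^{-5}]$. Jensen's inequality and (C.2) give

$$\mathbb E[(w_n+\tilde g_n)^{-4}\mid\mathcal F_n]\le(w_n+\Delta_i/8)^{-4}\le w_n^{-4}-\frac{\Delta_i}4w_n^{-5}.$$

*Rebate.* If $b_{n,i}>0$, then $z_{n,i}=Z_{n,i}$, and hence $\bar w_n\le2w_n$. Also $4b_{n,i}\le\bar w_n-\bar w_{n-1}$. Thus in all cases

$$128\,w_n^{-5}b_{n,i}\le1024\,\bar w_n^{-5}(\bar w_n-\bar w_{n-1})\le256\,(\bar w_{n-1}^{-4}-\bar w_n^{-4}).$$

Consequently, $F_n=w_n^{-4}+256\,\bar w_{n-1}^{-4}$ satisfies

$$\mathbb E[F_{n+1}\mid\mathcal F_n]\le\Big(1+\frac{40}n\Big)F_n-\frac{\Delta_i}4w_n^{-5}.$$

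**Step 4: Solving the recursion.** By (C.3) and (C.4), $F_{n+1}\le272\,w_n^{-4}$. Let $u_n=\mathbb EF_n$ and $c_1=\frac14\cdot272^{-5/4}$. Jensen's inequality yields

$$u_{n+1}+c_1\Delta_iu_{n+1}^{5/4}\le(1+40/n)\,u_n.$$

Put $M=1310/c_1$. We claim that $u_n\le(M/(\Delta_in))^4$ for all $n$. This holds for $n=1$, since $u_1\le257$. If it held at $n$ and failed at $n+1$, the recursion would give

$$1+\frac{1310}{n+1}<\Big(1+\frac{40}n\Big)\Big(1+\frac1n\Big)^4\le1+\frac{655}n,$$

which is false. Hence $\mathbb E(\Delta_in/w_n)^4\le M^4$.

Finally, (C.3), Lemma 2 and $\beta_1\le\beta_n\le z_{n,i}$ show that $w_n\le C(z_{n,i}+1/\Delta_i+Y_{n,*}+\bar Y+\tau)$. ∎

## Appendix D: Proof of Lemma 4

Let $a=\bar Y+\tau$ and $\Theta=Y+a$. Then $\Theta\ge a$ and $\mathbb E\Theta\le2a$.

By (10), rounds $n\le m$ contribute at most $\frac12\sqrt{Nm}$ to $U$. Classify each pair $(n,i)$ with $m<n\le K$ and $i\ne*$ according to which of $z_{n,i}$, $1/\Delta_i$ and $\Theta$ is largest, breaking ties arbitrarily. The denominator of $\zeta_{n,i}$ is at most three times that largest value.

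**Case 1: $z_{n,i}$ is largest.** Then $1/z_{n,i}\le3\zeta_{n,i}/(\Delta_in)$. We use Lemma 3, the Cauchy–Schwarz inequality and $\mathbb P(K\ge n)\le\bar K/n$. These pairs contribute at most

$$CH\sum_{n>m}\frac1n\min\Big\{1,\sqrt{\bar K/n}\Big\}\le CH\log(e+\bar K/m).$$

**Case 2: $1/\Delta_i$ is largest.** Then $4\sqrt n\le z_{n,i}\le1/\Delta_i$. For each arm, the sum of $1/(4\sqrt n)$ over such rounds is at most $1/(8\Delta_i)$. These pairs contribute at most $H/8$.

**Case 3: $\Theta$ is largest.** Then $\zeta_{n,i}\ge\Delta_in/(3\Theta)$. For $x>0$ define

$$M_n(x)=\big|\{i\ne*:\zeta_{n,i}\ge\Delta_in/x\}\big|,\qquad J(x)=\sum_{n\ge1}\sqrt{M_n(x)/n}.$$

By (10), these pairs contribute at most $\frac14\mathbb EJ(3\Theta)$.

Every finite, nonincreasing, nonnegative sequence $(r_j)$ satisfies

$$\Big(\sum_jr_j^2\Big)^{1/2}\le\sum_jr_j\big(\sqrt j-\sqrt{j-1}\big)\le\sum_j\frac{r_j}{\sqrt j}.\tag{D.1}$$

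To see this, write the sequence as a nonnegative combination of indicators of initial segments, and apply the triangle inequality.

Fix $x$ and let $r_{n,j}=\min\{1,\,x/(\Delta_s^{(j)}n)\}$. By Lemma 3 and Markov's inequality, the arm with the $j$th smallest gap is counted in $M_n(x)$ with probability at most $Cr_{n,j}^4$. Minkowski's inequality and (D.1) give

$$\big\|\sqrt{M_n(x)}\big\|_4=\|M_n(x)\|_2^{1/2}\le C\Big(\sum_jr_{n,j}^2\Big)^{1/2}\le C\sum_j\frac{r_{n,j}}{\sqrt j}.$$

For $y>0$, comparison with an integral gives $\sum_nn^{-1/2}\min\{1,y/n\}\le4\sqrt y$. Therefore $\|J(x)\|_4\le C\Lambda\sqrt x$.

The function $J$ is nondecreasing. Split according to the events $\{2^ka\le\Theta<2^{k+1}a\}$ and apply Hölder's inequality:

$$\mathbb EJ(3\Theta)\le\sum_{k\ge0}\|J(3\cdot2^{k+1}a)\|_4\ \mathbb P(\Theta\ge2^ka)^{3/4}\le C\Lambda\sqrt a\sum_{k\ge0}2^{-k/4}.$$

Adding the contributions proves the lemma. ∎

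## Appendix E: Combining the Lemmas to Prove Theorem 1

We first verify (13). Its left inequality is (D.1) with $r_j=(\Delta_s^{(j)})^{-1/2}$. The two upper bounds follow from the Cauchy–Schwarz inequality and from $\sum_{j<N}j^{-1/2}\le2\sqrt N$. Since gaps are at most one, we also have $N\le2H\le2\Lambda^2$.

Insert Lemma 4 into Lemma 1, and use $C\Lambda\sqrt{\bar Y}-\bar Y/8\le2C^2\Lambda^2$. For every integer $m\ge1$,

$$R_s\le C\Big(\sqrt{Nm}+H\log(e+\bar K/m)+\Lambda^2+\Lambda\sqrt\tau\Big).\tag{E.1}$$

Lemma 1 and (10) also give

$$R_s\le\min\big\{\bar K,\ 18N+20\sqrt{N\bar K}\big\}\le38\sqrt{N\bar K}.\tag{E.2}$$

Now average over $\mathcal G_1$ and sum over $s$. The averages of $R_s$ add up to $R(T)$, and those of $\bar K$ add up to $T$. The right sides of (E.1) and (E.2) are concave in $\bar K$.

*Proof of (11).* If $T\ge N$, take $m=1$ in (E.1) and use $\Lambda^2\le H\log(eT)$. If $T<N$, then $R(T)\le T\le H_s$ for any $s$.

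*Proof of (12).* By (E.2) and Jensen's inequality, $R(T)\le38\sqrt{SNT}$. For the other term of (1), take $m=\lceil N/\Delta^2\rceil$ in (E.1), and use $H\le\Lambda^2\le4N/\Delta$. Jensen's inequality gives

$$R(T)\le C\Big(\frac{SN}\Delta\log\Big(e+\frac{\Delta^2T}{SN}\Big)+S\sqrt{\frac{N\tau}\Delta}\Big).\qquad∎$$

## Appendix F: Proof of Theorem 2

We use two standard facts [22, Theorem 14.2 and Lemma 15.1].

- The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for every event $E$.
- For a fixed policy in two bandits with independent rewards, the divergence between the laws of the history is the sum of the arm divergences, weighted by the expected numbers of plays in the first bandit.

**Step 1: A Bernoulli problem.** This step is the usual change-of-measure argument. Let $L$ be an integer and let $\sqrt{N/L}\le\epsilon\le1/16$.

For $\theta\in\{1,\dots,N\}$ define Bernoulli means $u^i(\theta)$ as follows. Arm $1$ has mean $\frac12+\epsilon$. If $\theta\ne1$, arm $\theta$ has mean $\frac12+2\epsilon$. All other arms have mean $\frac12$. Arm $\theta$ is then the best, and the other arms have gaps $\delta^i(\theta)\in\{\epsilon,2\epsilon\}$.

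Give $\theta=1$ prior mass $\frac12$ and spread the rest uniformly. Consider any policy for $n=L+1$ rounds. Let $r_\theta$ be its regret, $\bar r$ its prior average, and $n_j$ its number of plays of arm $j$. We have

$$r_1\ge\frac{\epsilon n}2\mathbb P_1(n_1\le n/2),\qquad r_j\ge\frac{\epsilon n}2\mathbb P_j(n_1>n/2)\quad(j\ne1).$$

The divergence of Bernoulli$(\frac12)$ from Bernoulli$(\frac12+2\epsilon)$ is at most $16\epsilon^2$. Hence

$$r_1+r_j\ge\frac{\epsilon n}4\exp(-16\epsilon^2\,\mathbb E_1n_j).$$

Average over $j\ne1$, using Jensen's inequality and $\epsilon\sum_{j\ne1}\mathbb E_1n_j=r_1\le2\bar r$. For $x=32\epsilon\bar r/(N-1)$ this gives $xe^x\ge4\epsilon^2n/(N-1)$. Since $e^{2x}-1\ge xe^x$ and $\epsilon^2L\ge N$,

$$\bar r\ge\frac N{128\,\epsilon}\log\Big(e+\frac{\epsilon^2L}N\Big).\tag{F.1}$$

The first round contributes at most $2\epsilon\le N/(256\epsilon)$. So the last $L$ rounds contribute at least half of the right side of (F.1).

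**Step 2: The restless instances.** Let $L_0=\lfloor T/(8S)\rfloor$, so that $L_0\ge\max\{256N,\,T/(16S)\}$. The global chain starts in state $1$. In each slot it advances along the cycle $1\to2\to\dots\to S\to1$ with probability $\rho=1/(2L_0)$, and otherwise stays.

Take $L\le L_0$ and $\epsilon$ as in Step 1. Take $\alpha>0$ with $\alpha(\tau+L)\le\frac14$, and put $\alpha'=1/(4N(L+1))$. Then $\rho\le\epsilon/16$ and $\alpha'\le\epsilon/16$.

Draw $\theta_1,\dots,\theta_S$ independently from the prior. For each pair $(i,s)$, generate independent Bernoulli$(u^i(\theta_s))$ bits $\eta_s^i(t)$. Independently, generate a two-state burst chain $\chi_s^i(t)$ that starts at $0$:

- For $i=\theta_s$, it moves $0\to1$ with probability $\alpha$ and $1\to0$ with probability $1/\tau$.
- For $i\ne\theta_s$, these probabilities are $\alpha'$ and $1$.

Set

$$x_s^i(t)=\frac s{8S}+\begin{cases}1/2,&\chi_s^i(t)=1,\\ \eta_s^i(t)/4,&\chi_s^i(t)=0.\end{cases}$$

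These are irreducible aperiodic three-state chains, with state spaces disjoint across $s$. The distance in (4) is at most $|1-\alpha-1/\tau|^\tau$ for $i=\theta_s$ and at most $\alpha'$ otherwise. Both are at most $\frac12$.

Condition on the entire past, with $s_{t-1}=s$, and let $i\ne\theta_s$. The conditional mean of $X_t^{\theta_s}-X_t^i$ is at least

$$(1-\rho)\Big(\frac{\delta^i(\theta_s)}4-\frac{\alpha'}2\Big)-\frac\rho2\ \ge\ \frac{\delta^i(\theta_s)}8.\tag{F.2}$$

In stationarity, arm $\theta_s$ is in a burst with probability $\alpha\tau/(1+\alpha\tau)$, and a burst adds at least $\frac14$ to its reward. The same calculation therefore shows that $i_s^*=\theta_s$ and

$$\Delta_s^i\ge\frac18\Big(\epsilon+\frac{\alpha\tau}{1+\alpha\tau}\Big).\tag{F.3}$$

By (F.2), $R(T)\ge\frac18\mathbb E\sum_{t\le T}\delta^{\phi(t)}(\theta_{s_{t-1}})$. The summands are nonnegative, so any of them may be discarded.

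**Step 3: Reduction to Step 1.** Let $e_s$ be the first time the global chain is in state $s$. Then $\mathbb Ee_s\le T/4$. With probability at least $\frac14$, we have $e_s\le T/2$ and the chain stays in $s$ for $L$ more slots. These slots lie within the horizon.

Fix such a global path. For every value of $\theta_s$, the probability that some chain $\chi_s^i$ equals $1$ at one of the times $e_s,\dots,e_s+L$ is at most

$$\alpha\tau+\alpha L+N(L+1)\alpha'\le\tfrac12.$$

Given $\theta_s$, this event is independent of the bits.

Fix also the player's randomness, and the parameters and trajectories of all other global states. Before time $e_s$ the player has seen nothing of the chains of state $s$. When no burst occurs, its choices at times $e_s,\dots,e_s+L$ are therefore those of a policy for the Bernoulli problem, and this policy does not depend on $\theta_s$. For $s=1$, time $0$ is a dummy round whose outcome is ignored.

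In the last $L$ of these slots, $s_{t-1}=s$. Apply Step 1 and sum over $s$. The prior average of $R(T)$ is at least

$$2^{-14}\,\frac{SN}\epsilon\log\Big(e+\frac{\epsilon^2L}N\Big).\tag{F.4}$$

So some fixed choice of $(\theta_s)$ has at least this regret.

**Step 4: Choice of parameters.** First take

$$L=L_0,\qquad \epsilon=\max\{8\Delta,\sqrt{N/L_0}\},\qquad \alpha=\frac1{4(\tau+L)}.$$

Then $\epsilon\le1/16$, and the gaps are at least $\Delta$ by (F.3). Considering the two possible values of $\epsilon$ in (F.4) gives

$$R(T)\ge c\min\Big\{\sqrt{SNT},\ \frac{SN}\Delta\log\Big(e+\frac{\Delta^2T}{SN}\Big)\Big\}.\tag{F.5}$$

If $\tau<N/\Delta$, then $\sqrt{N\tau/\Delta}\le N/\Delta$, and (F.5) proves the theorem.

Otherwise, also consider

$$L=\min\Big\{L_0,\Big\lfloor\frac\tau{128\Delta}\Big\rfloor\Big\},\qquad \epsilon=\sqrt{N/L},\qquad \alpha=\frac{16\Delta}\tau.$$

Since $\Delta\le2^{-8}$, we have $L\ge256N$, and so $\epsilon\le1/16$. Also $\alpha(\tau+L)\le16\Delta+\frac18\le\frac14$. The gaps are at least $\Delta$ by (F.3), because $\alpha\tau/(1+\alpha\tau)\ge8\Delta$. Now (F.4) gives

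$$R(T)\ge2^{-14}S\sqrt{NL}\ge c\min\big\{\sqrt{SNT},\ S\sqrt{N\tau/\Delta}\big\}.\tag{F.6}$$

Both families have the same global chain and the same local state spaces. Since $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$, the larger of (F.5) and (F.6) is at least $c\,\mathcal R/2$. ∎

## Appendix G: Proof of Proposition 1

Each arm is a chain on $\{0,1\}$ that starts at $0$. In each slot it keeps its state with probability $1-1/\tau$, and is otherwise redrawn from a Bernoulli law. Condition (4) holds because $(1-1/\tau)^\tau\le\frac12$. The Bernoulli mean of arm $1$ is $\frac12$. That of arm $2$ is $\frac12+\Delta$ in one instance and $\frac12-\Delta$ in the other.

Reveal both trajectories and all redrawing times up to slot $T$. The divergence between the two instances is then

$$\frac T\tau\cdot2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le\frac{16\Delta^2T}\tau\le2.$$

By the Bretagnolle–Huber inequality, in each slot the two probabilities of playing the suboptimal arm sum to at least $e^{-2}/2$. One of the instances therefore has pseudo-regret at least $\Delta Te^{-2}/4\ge\tau/(500\Delta)$. ∎

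## References

[1] T. Gafni, M. Yemini, and K. Cohen, "Learning in restless bandits under exogenous global Markov process," arXiv:2202.13665, 2022.

[2] C. Tekin and M. Liu, "Online learning of rested and restless bandits," *IEEE Trans. Inf. Theory*, vol. 58, no. 8, 2012.

[3] H. Liu, K. Liu, and Q. Zhao, "Learning in a changing world: Restless multiarmed bandit with unknown dynamics," *IEEE Trans. Inf. Theory*, vol. 59, no. 3, 2013.

[4] T. Gafni and K. Cohen, "Learning in restless multi-armed bandits via adaptive arm sequencing rules," *IEEE Trans. Autom. Control*, vol. 66, no. 10, 2021.

[5] S. Grünewälder and A. Khaleghi, "Approximations of the restless bandit problem," *J. Mach. Learn. Res.*, vol. 20, 2019.

[6] O. Zadorozhnyi, G. Blanchard, and A. Carpentier, "Restless dependent bandits with fading memory," arXiv:1906.10454, 2019.

[7] B. Abélès, E. Clerico, H. Flynn, and G. Neu, "Linear bandits with non-i.i.d. noise," arXiv:2505.20017, 2025.

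[8] T. Hira, V. Boone, U. Ayesta, and I. M. Verloop, "Learning in Markovian bandits with non-observable states and constrained decision epochs," arXiv:2606.27448, 2026.

[9] R. Ortner, D. Ryabko, P. Auer, and R. Munos, "Regret bounds for restless Markov bandits," arXiv:1209.2693, 2012.

[10] O. Barak, T. Gafni, S. Ginzach, and K. Cohen, "Learning the myopic policy in restless bandits with unknown Markovian dynamics," arXiv:2612.03635, 2026.

[11] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," in *Proc. COLT*, 2009.

[12] J. Zimmert and Y. Seldin, "Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits," *J. Mach. Learn. Res.*, vol. 22, 2021.

[13] Y. Seldin and A. Slivkins, "One practical algorithm for both stochastic and adversarial bandits," in *Proc. ICML*, 2014.

[14] P. Auer and C.-K. Chiang, "An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits," in *Proc. COLT*, 2016.

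[15] A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire, "Corralling a band of bandit algorithms," in *Proc. COLT*, 2017.

[16] D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert, "Adapting to misspecification in contextual bandits," in *Proc. NeurIPS*, 2020.

[17] C. Dann, C.-Y. Wei, and J. Zimmert, "A blackbox approach to best of both worlds in bandits and beyond," in *Proc. COLT*, 2023.

[18] J. Zhan, Y. Han, and Z. Zhang, "Does 1/2-Tsallis-INF also work well for best-arm identification?" arXiv:2608.15365, 2026.

[19] C. Riou and J. Honda, "The dynamics of Tsallis-INF in stochastic bandits: Characterizing logarithmic regret via a Markov process limit," arXiv:2612.42828.

[20] J. A. Fill, "Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process," *Ann. Appl. Probab.*, vol. 1, no. 1, 1991.

[21] A. M. Garsia, *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

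[22] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.
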